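# From Complementary Good-for-MDPs Automata to Good-for-Games Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit-deterministic and good-for-MDPs (GFM) Büchi automata can be used directly in probabilistic model checking. For synthesis they are first determinized, at exponential cost. We show that polynomial cost suffices for every fixed parity index, provided that GFM automata are given for both the objective and its complement. From two such automata with $n$ states we construct an alternating good-for-games parity automaton with at most $n^d$ states, where $d$ is the parity index of the language. Games with this objective can be solved, and a controller circuit built, in time $n^{O(d)}$ times a polynomial in the sizes of the arena and the alphabet. For limit-deterministic automata that are not GFM, the bounds grow by a factor polynomial in the number of residual languages. The exponent is optimal up to a constant factor, both for the size of the automaton and, unconditionally, for the running time. Determinization cannot give these bounds: already for index 3, deterministic parity automata and explicit controllers can require $2^{\Omega(\sqrt n)}$ states.

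## 1 Introduction

Limit-deterministic Büchi automata (LDBA) go back to the work of Vardi and of Courcoubetis and Yannakakis on qualitative probabilistic verification [Var85, CY95]. Sickert *et al.* gave a translation from LTL to LDBAs that also serves the quantitative problem [SEJK16]. Hahn *et al.* called automata with this property *good for MDPs* (GFM), and showed that they need not be limit-deterministic [HPS+20]. The corresponding notion for synthesis is that of a *good-for-games* (GFG) automaton [HP06, BL19]. It is more demanding, and GFM automata can be exponentially smaller than nondeterministic GFG automata [ST23].

Esparza, Křetínský, Raskin and Sickert brought LDBAs to synthesis by translating them into deterministic parity automata (DPA) [EKRS17]. A state of their DPA contains a sequence of LDBA states, which leads to $2^{\Theta(n\log n)}$ states in the worst case. For the automata of [SEJK16] they shorten the sequences with an oracle for language inclusion, and so avoid a third exponential for LTL. This argument has since been extended to LTL with past [LP26]. Their tool also translates the negated formula, and keeps the better of the two results.

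We show that much more is gained by using the automata for a language and its complement *together*. If the sequence takes its states alternately from the two automata, then its length is bounded by the *index* of the language: the least $d$ such that some DPA recognizes it with colors $1,\dots,d$. No oracle is needed, and $d$ need not be known. The index can be small even when the automata are large. It is at most 3 for languages of deterministic Büchi or co-Büchi automata, and at most 4 for an implication between two conjunctions of deterministic Büchi properties, as in GR(1) specifications.

Our main result (Theorem 2) applies to arbitrary GFM automata:

> If $L$ has index $d$, and $L$ and its complement have GFM Büchi automata with at most $n$ states, then $L$ has an alternating GFG parity automaton with at most $n^d$ states and $d$ colors. It can be computed from the two automata in time $|\Sigma|^{O(1)}n^{O(d)}$.

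So, at bounded index, synthesis from such a pair takes polynomial time (Theorem 3). Since LTL is closed under negation, every translation from LTL to GFM automata becomes a synthesis procedure, whatever its inner workings (Corollary 1).

We then show that this is as far as one can go. The exponent must be linear in $d$, both for the size of GFG automata (Theorem 4) and for the running time of any deterministic algorithm for the games (Theorem 5). If one of the two automata is an arbitrary Büchi automaton, the games are EXPTIME-hard already for index 3. Finally, for index 3, DPAs, nondeterministic GFG automata and explicit controllers can all need $2^{\Omega(\sqrt n)}$ states (Theorem 6). No procedure that builds one of these objects runs in polynomial time.

The closest construction is that of Ehlers and Khalimov [EK24]. They start from the automaton of residuals and multiply it alternately with Büchi automata for a language and its complement, with an exponential subset construction at every level. We use the same scheme without the subset constructions. For LDBAs they can simply be left out. For GFM automata we prove that the product already contains all the deterministic graphs that are needed, and that these can be found in polynomial time (Proposition 1). Our output is a *layered automaton* in the sense of Casares, Löding and Walukiewicz [CLW26]. Its alternating semantics is theirs, and so is the fact that its choices can be resolved online, which builds on [KS15]. We include a short proof for our setting.

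Boker *et al.* showed that nondeterministic GFG automata for a language and its complement yield a deterministic automaton of product size [BKKS13]. Theorem 2 is a counterpart for GFM automata, and Theorem 6 shows that the literal analogue fails.

**Structure of the paper.** Section 2 fixes notation. Section 3 gives the construction for two LDBAs, and Section 4 extends it to GFM automata. Section 5 derives the synthesis procedure and the lower bounds. Section 6 concludes. Two longer proofs are given in the appendices.

## 2 Preliminaries

**Graphs.** A *graph* is finite and directed, with edges labelled by letters of an alphabet $\Sigma$. It is *deterministic* if no vertex has two outgoing edges with the same label. In that case $x\cdot u$ denotes the end of the path from $x$ labelled $u$, if there is one. Strongly connected graphs are required to have at least one edge. A *component* is a maximal strongly connected subgraph, and a *bottom* component is one that no edge leaves.

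A graph *over* $S$ is a graph together with a map from its vertices to those of $S$ that sends $a$-edges to $a$-edges. A vertex lies *over* its image, and a path is a *lift* of its image. The *random walk* on a graph picks outgoing edges uniformly. On a strongly connected graph it almost surely traverses every finite path infinitely often.

**Büchi automata.** A nondeterministic Büchi automaton (NBA) has an initial state, a total transition relation and a set of accepting transitions. A run is accepting if it takes accepting transitions infinitely often. We write $\mathsf L(q)$ for the language accepted from state $q$. An *LDBA* is an NBA with a *deterministic part*: a set of states that is closed under transitions, on which transitions are deterministic, and within which all accepting transitions lie. Two automata are *complementary* if their languages partition $\Sigma^\omega$.

**Parity automata.** An *alternating parity automaton* assigns to each state and letter an expression built with $\vee$ and $\wedge$ from pairs (color, state). Colors are positive integers. Two players build a run: Eve resolves disjunctions and Adam resolves conjunctions. The run is accepting if the least color that occurs infinitely often is even. A word is accepted if Eve can force an accepting run on it. The automaton is *nondeterministic* if it does not use $\wedge$, and a *DPA* if it uses neither connective.

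The *index* of an $\omega$-regular language is the least $d$ such that a DPA with colors in $\{1,\dots,d\}$ recognizes it. The language of an $n$-state NBA has index $O(n)$ [Pit07].

**Games.** An *arena* $G$ is a graph with an initial vertex and no dead ends, whose vertices are divided between Eve and Adam. We allow unlabelled edges in arenas, as long as every cycle has a labelled one. Eve wins a play of the game $(G,L)$ if its label is in $L$.

For an alternating parity automaton $\mathcal H$, the parity game $G\times\mathcal H$ is played like $G$, except that after every labelled edge the players resolve one transition of $\mathcal H$. Eve wins if the run is accepting. The automaton is *good for games* (GFG) if, for every $G$, Eve wins $(G,\mathsf L(\mathcal H))$ iff she wins $G\times\mathcal H$.

In a parity game, one of the players has a positional winning strategy [EJ91]. With $v$ vertices and $d$ colors, the winner can be found in time $v^{O(1)}+2^{O(d\log d)}$ [CJK+22]. A positional winning strategy is found by polynomially many such calls, deleting edges one at a time.

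**Good-for-MDPs automata.** A finite Markov decision process (MDP) with $\Sigma$-labelled transitions produces a random word under every scheduler. A *resolver* for an NBA $A$ extends a run of $A$ after each transition of the MDP, knowing only the history so far. The automaton is *good for MDPs* (GFM) if the following two quantities agree for every MDP [HPS+20]:

- the supremum, over schedulers, of the probability that the word is in $\mathsf L(A)$;
- the supremum, over schedulers and resolvers, of the probability that the run is accepting.

We mostly need less. Call $A$ *weakly good* if, for every finite Markov chain whose word is almost surely in $\mathsf L(A)$, some resolver builds an accepting run with positive probability.

GFM automata are weakly good, and so are all LDBAs. Indeed, for an LDBA the event that the word is accepted is a countable union of events of the following form: the chain starts with a given finite path, on whose label a given run reaches a state $q$ of the deterministic part, and the rest of the word is in $\mathsf L(q)$. One of these events has positive probability, and the resolver follows its run.

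## 3 From Two LDBAs to a GFG Automaton

We fix complementary NBAs $A$ and $B$ with at most $n\ge2$ states each. Let $L=\mathsf L(A)$, and let $d$ be the index of $L$. We put $A_i=A$ for even $i$ and $A_i=B$ for odd $i$. For the proofs only, we also fix a DPA $P$ for $L$ with colors in $\{1,\dots,d\}$.

### 3.1 Residuals and the parity of a graph

The *residual graph* $R$ has the languages $u^{-1}L=\{w\mid uw\in L\}$ as vertices, with an $a$-edge from $u^{-1}L$ to $(ua)^{-1}L$. Let $r$ be its number of vertices.

**Lemma 1.** *The graph $R$ can be computed in time polynomial in $r$, $n$ and $|\Sigma|$. If $A$ is GFM, then $r\le n$.*

*Proof.* We have $u^{-1}L\subseteq v^{-1}L$ iff no state of $A$ reached on $u$ accepts a common word with a state of $B$ reached on $v$. This can be tested in polynomial time. So $R$ can be built by a breadth-first search that keeps one word for each residual.

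Let $A$ be GFM, and let $q_1,\dots,q_k$ be the states reached on $u$. Each $\mathsf L(q_j)$ is included in $u^{-1}L$. Suppose that all these inclusions are strict, and choose ultimately periodic words $w_j\in u^{-1}L\setminus\mathsf L(q_j)$. Consider the chain that emits $u$, then picks $j$ uniformly and emits $w_j$. Its word is always in $L$. But a resolver commits to a state before $j$ is picked, and so fails with probability at least $1/k$. This is a contradiction. Hence every residual is the language of a state. ∎

If $x$ is a vertex of a graph over $R$, let $\rho(x)$ be the residual that it lies over. An infinite path from $x$ with label $w$ is *even* if $w\in\rho(x)$, and *odd* otherwise. A path has the same parity as each of its suffixes. A strongly connected graph over $R$ is *even* (*odd*) if the random walk from each of its vertices is almost surely even (odd). "Of parity $i$" means even for even $i$ and odd for odd $i$.

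Let $D$ be a deterministic strongly connected graph over $R$. Consider the product of $D$ and $P$, restricted to the pairs $(y,p)$ with $\mathsf L(p)=\rho(y)$. This set of pairs is nonempty and closed under successors. We call each of its bottom components a *coloring* of $D$. The edges of a coloring inherit their colors from $P$.

**Lemma 2.** *Let $K$ be a coloring of $D$. Every vertex of $D$ has a vertex of $K$ over it, every path of $D$ lifts to $K$, and $D$ has the parity of the least color in $K$.*

*Proof.* Since $P$ is total and no edge leaves $K$, every path from $y$ lifts to a path from any $(y,p)\in K$. By strong connectivity, all vertices of $D$ are reached in this way. The random walk on $D$ lifts to the random walk on $K$, which almost surely takes every edge infinitely often. Its second coordinate is the run of $P$ from a state with language $\rho(y)$. ∎

The next lemma is a form of Wagner's bound on alternating chains of loops [Wag79].

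**Lemma 3.** *Let $D_2,\dots,D_h$ be deterministic strongly connected graphs such that $D_2$ is over $R$, each $D_{i+1}$ is over $D_i$, and each $D_i$ has parity $i$. Then $h\le d$.*

*Proof.* Choose a coloring $K_2$ of $D_2$. Given a coloring $K_i$ of $D_i$, consider the pairs $(y,p)$ such that $y\in D_{i+1}$ lies over a vertex $x$ with $(x,p)\in K_i$. This set is nonempty by Lemma 2, and it is closed under successors. So it contains a coloring $K_{i+1}$ of $D_{i+1}$, all of whose colors occur in $K_i$.

Let $c_i$ be the least color in $K_i$. Then $c_{i+1}\ge c_i$, and $c_i$ has parity $i$ by Lemma 2. Therefore $2\le c_2<\dots<c_h\le d$. ∎

### 3.2 Layers

The idea is to describe $L$ by rules and exceptions. The first rule is to reject. The exceptions to this rule are collected in a deterministic graph whose paths are typically accepted. The exceptions to that are collected in a further graph, and so on.

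**Definition 1.** Let $S$ be a deterministic graph over $R$. An *$i$-layer* over $S$ is a deterministic graph $T$ over $S$, possibly empty, with the following properties.

- **(L1)** At most $n$ vertices of $T$ lie over each vertex of $S$.
- **(L2)** $T$ is a disjoint union of strongly connected graphs of parity $i$.
- **(L3)** Every infinite path of $S$ of parity $i$ has a suffix that lifts to $T$.

There is a natural candidate. Take the product of $S$ and $A_i$, restricted to the *consistent* pairs: those $(s,q)$ for which some word $u$ with $u^{-1}L=\rho(s)$ leads to $q$ in $A_i$. Consistent pairs are closed under successors, and they are found by a search in the product of $R$ and $A_i$. Let $U_i(S)$ be the disjoint union of the components that contain an accepting transition of $A_i$.

**Lemma 4.** *The graph $U_i(S)$ satisfies (L1)–(L3). If $A_i$ is an LDBA, then $U_i(S)$ is deterministic, and hence an $i$-layer.*

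*Proof.* (L1) is clear. A path from a consistent pair that takes infinitely many accepting transitions has parity $i$. This gives (L2).

For (L3), let a path from $s$ with label $w$ have parity $i$, and choose $u$ with $u^{-1}L=\rho(s)$. Then $A_i$ has an accepting run on $uw$. The part of the run after $u$ lifts the path to the product. This lift eventually stays in one component, which contains an accepting transition.

In an LDBA, such a component uses only states of the deterministic part. ∎

A *tower* is a sequence $S_1,S_2,\dots$ in which $S_1=R$ and each $S_{i+1}$ is an $(i+1)$-layer over $S_i$.

**Lemma 5.** *In every tower, $S_i$ has at most $rn^{i-1}$ vertices, and $S_i$ is empty for $i>d$.*

*Proof.* The first claim follows from (L1). If $h\ge2$ and $S_h$ is nonempty, take a component $D_h$ of $S_h$. It lies over a component $D_{h-1}$ of $S_{h-1}$, and so on down to $D_2$. By (L2) and Lemma 3, $h\le d$. ∎

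### 3.3 Construction of the automaton

We view the vertices of a tower as a forest, in which the children of $x\in S_i$ are the vertices of $S_{i+1}$ over $x$. For two LDBAs, a vertex is thus a residual followed by at most $d-1$ states, taken alternately from $A$ and $B$. Following [CLW26], a tower defines an alternating parity automaton $\mathcal H$.

**States and initial state.** The states are the leaves of the forest. By (L1) and Lemma 5 there are at most $rn^{d-1}$ of them. The initial state is any leaf of the tree with root $L$.

**Transitions and colors.** Let $x_1,\dots,x_j$ be the branch from a root to the current leaf, and let $a$ be a letter. Let $i$ be the largest number such that $x_i\cdot a$ is defined. It exists because $R$ is total. The transition has color $i$ and leads to any leaf of the subtree rooted at $x_i\cdot a$. Eve chooses this leaf if $i$ is odd, and Adam chooses it if $i$ is even.

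**Resolving the choices.** Let $w[t',t)$ be the factor of the input read between times $t'$ and $t$. The *birth* of a vertex $x$ at time $t$ is the least $t'\le t$ such that $w[t',t)$ labels a path that ends in $x$. A player *follows the oldest* if, whenever it has to choose a leaf, it descends from $x_i\cdot a$ by always taking a child of least birth. Ties are broken by a fixed order.

*Example 1.* Let $\Sigma=\{a,b\}$, and let $A$ be the LDBA for $\mathbf{FG}a\vee\mathbf{FG}b$ from [EKRS17]. Let $B$ remember the last letter and take an accepting transition whenever the letter changes. There is one residual. The layer $S_2$ consists of an $a$-loop and a $b$-loop. Neither loop changes the letter, so $S_3$ is empty. The automaton $\mathcal H$ emits color 2 while it stays on a loop. When the letter does not fit, it emits color 1 and Eve picks a loop.

**Lemma 6.** *Consider a run of $\mathcal H$ on $w$ whose least recurring color is $i$. If the player who chooses at color $i$ follows the oldest, then $w\in L$ iff $i$ is even.*

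*Proof.* From some time on, all colors are at least $i$. From then on, the $i$-th vertices of the current branches form a path $\pi$ in $S_i$. The root of the current branch is always the current residual, so $\pi$ is even iff $w\in L$. We have to show that $\pi$ has parity $i$.

Suppose that it has parity $i+1$. By (L3), from some time $t_1$ on, $\pi$ lifts to $S_{i+1}$. This graph is finite and deterministic. So there is a time $t_2\ge t_1$ such that every vertex of $S_{i+1}$ that can read $w[t_1,t_2)$ can read all of $w[t_1,\infty)$.

Take a transition of color $i$ that ends at a time $t\ge t_2$. Because of the lift, the vertex of $\pi$ at time $t$ has a child of birth at most $t_1$. So the chosen child also has birth at most $t_1$, and is the end of a path labelled $w[t_1,t)$. By the choice of $t_2$, it can read all of $w[t,\infty)$. Then all later colors are greater than $i$, a contradiction. ∎

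**Theorem 1.** *For every tower, the automaton $\mathcal H$ recognizes $L$ and is GFG.*

*Proof.* By Lemma 6, if $w\in L$ and Eve follows the oldest, then the run is accepting. If $w\notin L$ and Adam follows the oldest, then the run is rejecting. So $\mathcal H$ recognizes $L$.

Suppose that Eve has a winning strategy in $G\times\mathcal H$. She can use it in $G$ by making Adam's choices in $\mathcal H$ herself, following the oldest. This requires only the letters seen so far. The resulting run is accepting, so the word is in $L$. In the same way, a winning strategy of Adam in $G\times\mathcal H$ gives him one in $(G,L)$. One of the two cases holds by determinacy. ∎

## 4 From Two GFM Automata to a GFG Automaton

A GFM automaton may stay nondeterministic forever, and then $U_i(S)$ need not be a layer. The subset construction would repair this at exponential cost. We show that it is enough to delete edges.

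The intuition is as follows. Take a component of $U_i(S)$ that can follow a maximal set of paths of $S$, and determinize it, however large the result. The random walk on the result is a Markov chain, and a resolver must be able to keep up with it. By maximality, the component in which it does so follows no additional paths of $S$. This forces that component to contain states in which one successor can read everything that the others can. The resolver's accepting transitions may be lost when we keep only these successors, but a layer does not use accepting transitions.

For a graph $C$ over $S$, let $\mathrm{Paths}(C)$ be the set of finite paths of $S$ that lift to $C$. Recall that a relation is a *simulation* if, whenever it relates $x$ to $x'$, every $a$-edge from $x$ is matched by an $a$-edge from $x'$ with related targets. In that case $x'$ *simulates* $x$. Starting from $U=U_i(S)$, we perform two steps.

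1. For each vertex $x$ and letter $a$, look for an $a$-successor of $x$ that simulates, in $U$, all $a$-successors of $x$. If there is one, keep the $a$-edge to one such successor. Delete all other $a$-edges from $x$. Call the resulting deterministic graph $U'$.
2. Let $T_i(S)$ be the disjoint union of those components $C$ of $U'$ for which $\mathrm{Paths}(C)$ is maximal under inclusion among the components of $U'$.

The following proposition is proved in Appendix A.

**Proposition 1.** *The graph $T_i(S)$ can be computed in polynomial time. If $A_i$ is weakly good, then $T_i(S)$ is an $i$-layer over $S$.*

**Theorem 2.** *Let $A$ and $B$ be complementary weakly good NBAs with at most $n\ge2$ states each. Let $L=\mathsf L(A)$ have index $d$ and $r$ residuals. From $A$ and $B$ one can compute, in time $(r|\Sigma|)^{O(1)}n^{O(d)}$, an alternating GFG parity automaton for $L$ with at most $rn^{d-1}$ states and colors in $\{1,\dots,d\}$.*

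*If $A$ and $B$ are GFM, then the number of states is at most $n^d$ and the time is $|\Sigma|^{O(1)}n^{O(d)}$.*

*Proof.* Compute $S_1=R$ by Lemma 1. Then compute $S_{i+1}=T_{i+1}(S_i)$ until a layer is empty. This is a tower by Proposition 1. The claims follow from Lemma 5 and Theorem 1, and in the GFM case from $r\le n$. ∎

## 5 Synthesis and Complexity Analysis

### 5.1 Upper bound

By a *controller circuit* we mean a sequential Boolean circuit that reads the edges of a play and outputs Eve's moves.

**Theorem 3.** *Under the assumptions of Theorem 2, the winner of a game $(G,L)$ can be found in time $(|G|\,r\,|\Sigma|)^{O(1)}n^{O(d)}$. If Eve wins, a winning controller circuit can be built within the same bound. In particular, for complementary GFM automata of bounded index, both tasks take polynomial time.*

*Proof.* Solve the parity game $G\times\mathcal H$. Since $d=O(n)$, the term $2^{O(d\log d)}$ is $n^{O(d)}$.

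The strategy in the proof of Theorem 1 needs a positional strategy in $G\times\mathcal H$, the current position in that game, and the relative order of the births. The circuit stores one bit for each pair $x,y$ of vertices of a layer, saying whether $x$ is born no later than $y$. Initially all these bits are set. After a letter $a$, the bit of $x,y$ is set iff

- $y$ has no $a$-predecessor, or
- some $a$-predecessor of $x$ was born no later than all $a$-predecessors of $y$.

The circuit therefore has size polynomial in $|G|$ and in the size of the tower. ∎

**Corollary 1.** *Let $\varphi$ be an LTL formula whose language has index $d$. Given GFM automata with at most $n\ge 2$ states for $\varphi$ and $\neg\varphi$, realizability of $\varphi$ can be decided, and a controller circuit built, in time $2^{O(|\varphi|)}n^{O(d)}$. If $n\le2^{2^{O(|\varphi|)}}$, this time is $2^{2^{O(|\varphi|)}}$.*

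*Proof.* The arena in which Adam picks inputs and Eve picks outputs has size $2^{O(|\varphi|)}$. Since $\varphi$ has an NBA with $2^{O(|\varphi|)}$ states, we have $d\le2^{O(|\varphi|)}$. ∎

Thus every doubly exponential translation to GFM automata gives a doubly exponential synthesis procedure. Nothing has to be known about the languages of its states.

### 5.2 Lower bounds

Our examples are LDBAs of a simple form. An LDBA *jumps freely* if it consists of a deterministic part and one further state, which is initial and leads to every state on every letter.

**Lemma 7.** *An LDBA that jumps freely is GFM.*

*Proof.* Fix an MDP, a scheduler and $\varepsilon>0$. The resolver waits until there is a state of the deterministic part that accepts the rest of the word with conditional probability at least $1-\varepsilon$. It then jumps to that state.

The word $w$ is accepted iff one of the countably many events "$w[t,\infty)\in\mathsf L(q)$" holds, where $t\ge1$ and $q$ is in the deterministic part. On such an event, its conditional probability tends to 1 almost surely, by Lévy's zero-one law. At time $t'\ge t$, this is the conditional probability that $q\cdot w[t,t')$ accepts the rest of the word. So the resolver jumps on almost every outcome whose word is accepted, and it loses at most a factor $1-\varepsilon$. ∎

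**The register languages.** Consider $k$ registers with values in $\{0,\dots,m-1\}$, all initially 0. There are two kinds of letters. A *write* $(i:=v)$ stores $v$ in register $i$. A *test* $(i?v)$ is *correct* if register $i$ holds $v$. Every test resets all registers to 0. The language $L_{k,m}$ contains the words with infinitely many tests in which the least register that is tested infinitely often is tested correctly infinitely often.

A DPA for $L_{k,m}$ stores all registers. It emits $2i$ on a correct test of register $i$, $2i+1$ on an incorrect one, and $2k+1$ on a write. So the index is at most $2k+1$.

The language and its complement have freely jumping LDBAs with at most $km+3$ states. In both, a state $(i,v)$ tracks the value $v$ of register $i$, and moves to a rejecting sink on a test of a smaller register.

- For $L_{k,m}$, the correct tests of register $i$ are accepting.
- For the complement, they lead to the sink, and the incorrect tests of register $i$ are accepting. One more state accepts the words without tests.

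Jumping to a wrong value does no harm, because the next test resets it.

**Theorem 4.** *Let $k,m\ge2$. If an alternating GFG parity automaton for $L_{k,m}$ has $N$ states and $c$ colors, then $cN^2\ge m^k$. Hence, for fixed $d=2k+1$, there are complementary GFM LDBAs with at most $n$ states and index at most $d$ for which $N+c=\Omega(n^{(d-1)/6})$.*

*Proof.* For nonempty sets $X,Y\subseteq\{0,\dots,m-1\}^k$, we define an arena $G_{X,Y}$ with two halves. At the vertex *start*, Adam picks $x\in X$, writes it into the registers and arrives at the vertex *middle*. There Eve picks $y\in Y$. Then Adam picks $i$, emits $(i?y_i)$ and returns to *start*.

If $X\subseteq Y$, then Eve wins by copying $x$. Otherwise Adam repeats some $x\in X\setminus Y$ and makes every test incorrect.

Let $\mathcal H$ be the automaton. For each $X$, fix a positional winning strategy $\sigma_X$ of Eve in $G_{X,X}\times\mathcal H$. Let $\Gamma_X$ be the set of triples $(q,j,q')$ such that some play of $\sigma_X$ crosses the first half from $(\mathit{start},q)$ to $(\mathit{middle},q')$ with least color $j$.

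Suppose that $\Gamma_X=\Gamma_Y$. In $G_{X,Y}\times\mathcal H$, let Eve use $\sigma_X$ in the first half and $\sigma_Y$ in the second. We turn any resulting play, round by round, into a play of $\sigma_Y$ with the same least color in each half-round.

Assume that a round begins at a position $(\mathit{start},q)$ that is reachable under $\sigma_Y$. Then some triple of $\Gamma_Y=\Gamma_X$ begins with $q$, so the position is also reachable under $\sigma_X$. The first half of the round therefore has its triple in $\Gamma_X=\Gamma_Y$. Since $\sigma_Y$ is positional, this half can be replaced by a segment of $\sigma_Y$ with the same triple. The second half follows $\sigma_Y$ already, so the assumption holds for the next round.

Hence Eve wins $G_{X,Y}\times\mathcal H$. As $\mathcal H$ is GFG, we get $X\subseteq Y$, and by symmetry $X=Y$. So $2^{m^k}-1\le2^{cN^2}$, which gives $cN^2\ge m^k$. ∎

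The same languages give a lower bound for all algorithms, whether or not they construct an automaton. The proof is in Appendix B.

**Theorem 5.** *There is an $\varepsilon>0$ such that the following holds for every sufficiently large fixed $d$. No deterministic Turing machine solves, in time $O(s^{\varepsilon d})$ on inputs of size $s$, all games whose objective has index at most $d$ and is given by complementary GFM LDBAs.*

*Moreover, solving games given by complementary automata is EXPTIME-hard in each of the following cases:*

1. *both automata are GFM LDBAs, and the index is unbounded;*
2. *one is a GFM LDBA and the other an NBA, the index is at most 3, and $r=1$;*
3. *both are LDBAs, the index is at most 2, and $r$ is unbounded.*

### 5.3 The cost of determinism

A strategy has $M$ *memory states* if it updates a state from a set of size $M$ on every edge, and chooses its moves from that state and the current vertex.

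**Theorem 6.** *For every $\ell\ge4$ there are a language $E_\ell$ of index at most 3 and an arena $G_\ell$ of size $O(\ell^2)$ with the following properties.*

1. *$E_\ell$ and its complement have GFM LDBAs with $O(\ell^2)$ states.*
2. *Eve wins $(G_\ell,E_\ell)$, but needs more than $2^{\ell/2-2}$ memory states.*
3. *Every DPA, and every nondeterministic GFG parity automaton, for $E_\ell$ has more than $2^{\ell/2-2}$ states.*

*Proof.* Let $V=\{0,\dots,\ell-1\}$. The letters are *entries* $(x\mapsto y)$ and *queries* $?j$, for $x,y,j\in V$. The queries $?j_1,?j_2,\dots$ cut a word into segments, the $t$-th of which ends with $?j_t$. This segment defines a table $f_t\colon V\to V$. The value $f_t(x)$ is given by the last entry for $x$ in the segment, and is 0 if there is none. An *error* is a number $t$ with $j_{t+1}\ne f_t(j_t)$.

Let $E_\ell$ be the set of words with infinitely many errors. A deterministic Büchi automaton recognizes it by storing the current table and the expected query. So its index is at most 3.

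(1) We describe the deterministic parts of two freely jumping LDBAs.

For the complement, a state $(a,b)$ predicts that the next query is $?a$, and records in $b$ the last entry for $a$. On $?a$ it moves to $(b,0)$. On any other query it moves to a rejecting sink. All transitions that avoid the sink are accepting. A word has a suffix accepted from some state iff it has finitely many errors.

For $E_\ell$, note that a word with infinitely many errors has infinitely many errors $t$ with the same value $j_t=a$ and the same parity of $t$. The automaton stores $a$ and handles segments in pairs. In the first segment it computes $f_t(a)$, and keeps this value if $j_t=a$. At the end of the second, it takes an accepting transition if it has kept a value different from $j_{t+1}$.

(2) In each round of $G_\ell$, Adam emits a complete table, entry by entry. He then offers two different values, on an unlabelled edge, and Eve emits one of them as the query. With enough memory she can cause an error in every round after the first.

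Now fix a strategy with $M\le2^{\ell/2-2}$ memory states. We claim that for every $t$ there are a memory state $\mu$ and a set $W\subseteq V$ with $|W|\ge\ell/2$ such that the following holds. For each $a\in W$, some error-free history of $t$ rounds follows the strategy, ends in $\mu$, and allows $?a$ as the next query without an error. For $t=0$, take $W=V$.

For the inductive step, there is a set $\mathcal C$ of at least $\ell^\ell/M$ tables that all lead from $\mu$ to the same memory state. Put $W_a=\{f(a)\mid f\in\mathcal C\}$. Since $|\mathcal C|\le\prod_a|W_a|$, at most $\log_2M\le\ell/2-2$ values $a$ have $|W_a|<\ell/2$. So Adam can offer two values from $W$ for which these sets have size at least $\ell/2$.

Eve's answer $a$, and her next memory state, are the same for all tables in $\mathcal C$. For each $b\in W_a$, extend the history for $a$ by a table $f\in\mathcal C$ with $f(a)=b$, by this offer, and by $?a$. This proves the claim for $t+1$, with the set $W_a$.

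By König's lemma, the strategy allows an infinite play without errors. So it is not winning.

(3) Let $\mathcal H$ be such an automaton, with $N$ states. A positional winning strategy in $G_\ell\times\mathcal H$ gives a winning strategy in $(G_\ell,E_\ell)$ with $N$ memory states, because Adam has no choices in $\mathcal H$. ∎

On these games, Theorem 3 finds the winner and builds a controller circuit in time polynomial in $\ell$. Like the DPA of [EKRS17], the circuit orders runs by age. The algorithm never has to enumerate these orders.

## 6 Conclusion

A pair of complementary GFM automata can be turned into an alternating GFG automaton at cost $n^{\Theta(d)}$, where $d$ is the parity index of the language. At bounded index, automata that suffice for the probabilistic verification of a property and of its negation therefore also suffice for synthesis in polynomial time. This holds even when all DPAs and all explicit controllers are superpolynomially large.

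We have not implemented the construction. For LDBAs it consists of products, emptiness tests and decompositions into components, and it would be interesting to see how it performs on synthesis benchmarks. The exact constant in the exponent also remains open.

## A Proof of Proposition 1

All graphs in this appendix are over the deterministic graph $S$. Let $F(x)$ be the set of finite words that label a path from $x$. If $x'$ simulates $x$, then $F(x)\subseteq F(x')$. The converse holds when the graph of $x'$ is deterministic. Simulation is transitive and computable in polynomial time.

The first lemma uses the comparison of safe languages familiar from [AK22].

**Lemma 8.** *Let $C$ and $D$ be strongly connected, with $D$ deterministic. The following are equivalent:*

- *(a) $\mathrm{Paths}(C)\subseteq\mathrm{Paths}(D)$;*
- *(b) $F(x)\subseteq F(y)$ for some $x\in C$ and $y\in D$ over the same vertex;*
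- *(c) for every $x\in C$ there is a $y\in D$ over the same vertex with $F(x)\subseteq F(y)$.*

*Proof.* Clearly (c) implies (a). If $F(x)\subseteq F(y)$ and a word $v$ leads from $x$ to $x'$, then $F(x')\subseteq F(y\cdot v)$. So (b) implies (c).

Suppose that (b) fails. Start with any $x\in C$ and the set $Z$ of all vertices of $D$ over the same vertex. While $Z$ is nonempty, pick $y\in Z$ and $v\in F(x)\setminus F(y)$. Move $x$ along a path labelled $v$, and replace $Z$ by $Z\cdot v$. Since $S$ is deterministic, $x$ and $Z$ stay over a common vertex. Since $D$ is deterministic, $Z$ shrinks. We end with a path of $C$ whose image has no lift to $D$. So (a) fails. ∎

Condition (b) can be tested by a search in a product graph. Hence $T_i(S)$ can be computed in polynomial time.

**Lemma 9.** *Let $C$ and $D$ be strongly connected, with $D$ deterministic and $\mathrm{Paths}(C)=\mathrm{Paths}(D)$. If $C$ has parity $i$, then so does $D$.*

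*Proof.* Let $K$ be a coloring of $D$, and let $e$ be an edge of least color in $K$. By Lemma 2, $\mathrm{Paths}(K)=\mathrm{Paths}(C)$, and it suffices to show that the color of $e$ has parity $i$.

Choose a vertex $s$ of $S$ in the image of $K$, and let $k_1,\dots,k_g$ be the vertices of $K$ over $s$. We build a word $z$, starting from the empty word. For $j=1,\dots,g$, if $k_j\cdot z$ is defined, we extend $z$ by the label of a path from $k_j\cdot z$ that passes through $e$. The final word can be read from the last $k_j$ that caused an extension. So it labels a path $\pi$ from $s$ that belongs to $\mathrm{Paths}(K)$. By construction, every lift of $\pi$ to $K$ passes through $e$.

By Lemma 8, there are $x\in C$ and $k\in K$ over the same vertex with $F(x)\subseteq F(k)$. The random walk on $C$ from $x$ almost surely has parity $i$ and traverses a lift of $\pi$ infinitely often. Take one such path, and read its label from $k$. The resulting path of $K$ has the same image in $S$. So it has parity $i$ and passes through $e$ infinitely often. Its second coordinate is a run of $P$ from a state with language $\rho(x)$. Hence the color of $e$ has parity $i$. ∎

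The next lemma is the only place where weak goodness is used.

**Lemma 10.** *Let $A_i$ be weakly good. Let $C$ be a component of $U$ for which $\mathrm{Paths}(C)$ is maximal among the components of $U$. Then $U'$ has a component $C'$ with $\mathrm{Paths}(C')=\mathrm{Paths}(C)$.*

*Proof.* *Step 1: a Markov chain.* Apply the subset construction to $C$, using the nonempty sets of vertices that lie over a common vertex of $S$. Let $D$ be a bottom component of the result. Clearly $\mathrm{Paths}(D)\subseteq\mathrm{Paths}(C)$. The converse also holds, because from any member of a set in $D$ one can reach the beginning of any path of $C$. By Lemmas 4 and 9, $D$ has parity $i$.

Choose $y_0\in D$ and a word $u$ with $u^{-1}L=\rho(y_0)$. The chain that emits $u$ and then walks randomly on $D$ from $y_0$ almost surely produces a word of $\mathsf L(A_i)$.

*Step 2: a simulation.* Some resolver builds an accepting run on this chain with positive probability. The resolver does not see the future. So the following holds almost surely, by the conditional Borel–Cantelli lemma: if a pair $(y,q)$ of a vertex of $D$ and a state of $A_i$ occurs infinitely often, then every edge of $D$ from $y$ is taken from this pair infinitely often.

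Fix an outcome with this property and with an accepting run. Let $E$ be the subgraph of the product of $D$ and $A_i$ formed by the edges that this outcome uses infinitely often. Then $E$ is strongly connected and contains an accepting transition. Moreover, for each $(y,q)\in E$, every edge of $D$ from $y$ lifts to an edge of $E$ from $(y,q)$.

The image of $E$ in the product of $S$ and $A_i$ consists of consistent pairs. So it lies in one component $C^\circ$ of $U$. By the lifting property, every vertex of $D$ is simulated by a vertex of $C^\circ$ over the same vertex of $S$. Hence $\mathrm{Paths}(C^\circ)\supseteq\mathrm{Paths}(D)=\mathrm{Paths}(C)$. By maximality, these three sets are equal.

*Step 3: an exact vertex.* Call $x\in C^\circ$ *exact for* $y\in D$ if the two lie over the same vertex, $x$ simulates $y$, and $F(x)=F(y)$. Choose $y\in D$ such that $F(y)$ is maximal among the vertices of $D$ over the same vertex of $S$. By Step 2, some $x\in C^\circ$ over that vertex simulates $y$. By Lemma 8(c), some $y'\in D$ over that vertex satisfies
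$$F(y)\subseteq F(x)\subseteq F(y').$$
By the choice of $y$, the three sets are equal. So $x$ is exact for $y$.

*Step 4: exactness survives the deletion of edges.* Let $x$ be exact for $y$, and let $y\cdot a$ be defined. Every $a$-successor $x_2$ of $x$ satisfies
$$F(x_2)\subseteq a^{-1}F(x)=F(y\cdot a).$$
As $D$ is deterministic, $y\cdot a$ simulates $x_2$. On the other hand, some $a$-successor $x_1$ of $x$ simulates $y\cdot a$. So $x_1$ simulates all $a$-successors of $x$, and $U'$ keeps an $a$-edge from $x$. Its target $x'$ simulates $x_1$, and hence $y\cdot a$. Since also $F(x')\subseteq F(y\cdot a)$, the vertex $x'$ is exact for $y\cdot a$. If $y\cdot a$ is undefined, then $x$ has no $a$-edge.

It follows that in $U'$ the vertex $x$ reads all of $F(y)$ and reaches only exact vertices. In particular it reaches no dead end, so it reaches a bottom component $C'$ of $U'$. A vertex of $C'$ reads, within $C'$, all words that some vertex of $D$ over the same vertex reads. Lemma 8 gives $\mathrm{Paths}(D)\subseteq\mathrm{Paths}(C')$. The converse inclusion holds because $C'$ is a subgraph of $C^\circ$. ∎

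*Proof of Proposition 1.* The graph $T_i(S)$ is a deterministic subgraph of $U$, so it satisfies (L1).

Every component of $U'$ lies in a component of $U$. Together with Lemma 10, this shows that the maximal sets $\mathrm{Paths}(\cdot)$ are the same for the components of $U$ as for those of $U'$. So every component of $T_i(S)$ has the same paths as a component of $U$. By Lemmas 4 and 9, it has parity $i$. This is (L2).

By Lemma 4, an infinite path of $S$ of parity $i$ has a suffix that lifts to a component $C$ of $U$, say from the vertex $x$. Some component $C'$ of $T_i(S)$ satisfies $\mathrm{Paths}(C)\subseteq\mathrm{Paths}(C')$. By Lemma 8(c), it has a vertex $y$ over the same vertex as $x$ with $F(x)\subseteq F(y)$. Since $C'$ is deterministic, the whole suffix lifts to a path from $y$. This is (L3). ∎

## B Proof of Theorem 5

**A game for a computation.** We use the game of Chandra, Kozen and Stockmeyer [CKS81]. Consider a deterministic one-tape machine that, on input $z$, halts in fewer than $m^g$ steps on a cyclic tape of $m^g$ cells. After halting, its configuration stays unchanged. Let $\gamma(t,p)$ be the content of cell $p$ at time $t$, including the control state if the head is there. We may assume that the machine accepts iff $\gamma(m^g-1,0)$ is a fixed symbol $\gamma_{\rm acc}$.

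A position $(t,p,\gamma)$ stands for the claim $\gamma(t,p)=\gamma$. The game starts at $(m^g-1,0,\gamma_{\rm acc})$.

- If $t=0$, then Eve wins iff the claim is true.
- If $t>0$, then Eve names contents of the cells $p-1,p,p+1$ at time $t-1$ that would produce $\gamma$. She loses if there are none. Adam picks one of the three claims as the next position.

By induction on $t$, Eve wins from a true claim and Adam wins from a false one.

**The arena.** We keep $t$ and $p$ in $k=2g$ registers, as digits in base $m$. The arena changes a digit by emitting a write. To read register $i$, it lets Eve announce a value $v$. Adam either accepts the value, or emits the test $(i?v)$, in which case the simulation starts again from the beginning. The simulation begins by writing all digits, and it rewrites them in every step.

Testing $t$ for zero and adding $\pm1$ can be done digit by digit with constant memory. To determine $\gamma(0,p)$, the arena reads the digits of $p$ from the most significant one, and remembers the minimum of $|z|$ and the value read so far. If Eve wins the simulated game, the arena repeats $(1:=0)(1?0)$ forever. If Adam wins it, the arena repeats $(1:=0)$ forever. For a fixed machine, the arena has $O(gm|z|)$ vertices.

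If the machine accepts, Eve announces true values and plays her winning strategy. If it rejects, Adam tests exactly the false announcements and plays his winning strategy. In both cases, every attempt at the simulation ends after finitely many moves. We obtain:

> $(*)$ If the machine accepts, Eve can force a word with infinitely many tests, all of them correct. Otherwise Adam can force a word with no correct test.

Words of the first kind are in $L_{k,m}$, and words of the second kind are not.

**The time bound.** Let $c=\lfloor(d-13)/8\rfloor$. By the time hierarchy theorem, some language can be decided in time $O(|z|^{c+1})$ but not in time $O(|z|^c)$. A one-tape machine decides it in time $O(|z|^{2c+2})$. For long inputs we may therefore take $m=|z|$ and $g=2c+3$. The index of $L_{k,m}$ is then at most $4g+1=8c+13\le d$.

The arena and the two LDBAs of Section 5.2 can be written down in time $O(m^e)$. Here $e$ is an absolute constant, and only the constant factor depends on the machine and on $d$. An algorithm for the games with running time $O(s^{\varepsilon d})$ would decide the language in time $O(m^e+m^{e\varepsilon d})$. For $\varepsilon=1/(9e)$ and large $d$, this is $O(m^c)$, a contradiction.

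**EXPTIME-hardness.** Take a machine for an EXPTIME-complete language, $m=2$, and $g$ polynomial in $|z|$. By $(*)$, we may use as objective any language that contains all words of the first kind and none of the second.

1. Use $L_{k,2}$.

2. Use the words with infinitely many correct tests. This language has index at most 3 and a single residual. A freely jumping LDBA for it tracks one register and accepts on the correct tests of that register.

   An NBA for the complement first waits. It then either guesses that no more tests occur, or starts checking right after a test. In the second case it repeatedly guesses which register is tested next, tracks it, and takes an accepting transition if the test is on that register and is incorrect. On any other test it rejects. Both automata have $O(k)$ states. Exchanging the players exchanges the roles of the two automata.

3. Use the words whose first test exists and is correct. This language has index at most 2. LDBAs with $O(k)$ states for it and for its complement guess, on the first letter, which register is tested first. They track this register and move to an accepting or a rejecting sink at the first test. The automaton for the complement also accepts if no test occurs. ∎
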